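# How smooth must the coupling be? Sharp convergence limits for the dual-relaxed inertial proximal ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual-relaxed inertial ADMM (DR-IADM) of Liu, Wang and Dang minimizes $F(Ax)+G(y)+H(x,y)$. Its convergence analysis requires $\nabla_yH$ to be Lipschitz continuous in $x$. We determine how far this requirement can be weakened. We keep their parameter rule and assume that $\nabla F$ is Lipschitz, $G$ is lower semicontinuous, $H$ is $C^1$, and the objective has bounded level sets. For the class of all Kurdyka–Łojasiewicz (KŁ) objectives, no weaker concave modulus of continuity ensures convergence of the iterates. For objectives with KŁ exponent $\kappa\in(0,1)$, Hölder continuity of order $\nu$ ensures convergence if and only if $\kappa<2\nu/(1+\nu)$. In the counterexamples $F=G=0$, and $H$ is a convex coercive $C^1$ function of five variables. For every choice of parameters, convergence fails from an open set of starting points. One of these functions is semialgebraic with KŁ exponent $1/2$. The counterexamples also apply to classical proximal alternating minimization.

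**Keywords:** ADMM; Dual-relaxed term; Kurdyka–Łojasiewicz property; Modulus of continuity; Counterexample

## 1 Introduction

We consider the problem

$$\min_{(x,y)\in\mathbb R^m\times\mathbb R^q}\ \Phi(x,y):=F(Ax)+G(y)+H(x,y),\tag{1.1}$$

where $F:\mathbb R^p\to\mathbb R$ has a Lipschitz gradient, $G$ is proper and lower semicontinuous, $H$ is continuously differentiable, and $A$ is linear. The splitting $z=Ax$ leads to the augmented Lagrangian

$$L_\beta(x,y,z,u)=F(z)+G(y)+H(x,y)+\langle u,Ax-z\rangle+\tfrac\beta2\|Ax-z\|^2.$$

Without the operator $A$, a standard method for (1.1) is proximal alternating minimization. Attouch, Bolte, Redont and Soubeyran [2] proved that its bounded sequences converge when $\Phi$ is a KŁ function and $\nabla H$ is Lipschitz on bounded sets. See [3] for an abstract form of their argument and [4] for recent work on rates. For general $A$, Boţ, Csetnek and Nguyen [6] proposed a full splitting method based on $L_\beta$. Liu, Wang and Dang [9] then introduced DR-IADM, which has an inertial term in every subproblem and a second relaxation term in the multiplier update.

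DR-IADM does not linearize $H$, and its parameter rule contains no constant related to $H$. The smoothness of $H$ enters the estimates of [9] only through their Assumption A(iii),

$$\|\nabla_yH(x,y)-\nabla_yH(x',y)\|\le \ell_{1,+}\|x-x'\|.\tag{1.2}$$

It is therefore natural to suspect that (1.2) is an artifact of the proof, at least for convex or semialgebraic problems.

The earlier results known to us do not decide this. Block methods with Hölder gradients have been studied with respect to function values and stationarity measures [8], which do not control the iterates. Powell's cycling example [10] has three blocks and no proximal terms. The closest negative result is due to Bolte and Pauwels [5], who built a smooth convex function on which two-block alternating minimization does not converge. Their iteration has no proximal terms, and their function is not asserted to be KŁ. Spiralling trajectories are a classical source of nonconvergence [1] and were recently used for variable-smoothing splitting methods [11]. Here we need nonconvergence in the presence of both proximal terms and the KŁ property.

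Under Assumption A of Sect. 3, which includes bounded level sets and the parameter rule of [9], we prove the following.

(1) Condition (1.2) is optimal for the class of KŁ objectives. For every concave modulus $\mu$ with $\mu(s)/s\to\infty$ as $s\downarrow0$, convergence fails on a convex KŁ function whose gradient has modulus $\mu$ on bounded sets.

(2) For objectives with KŁ exponent $\kappa$, condition (1.2) can be relaxed to $\nu$-Hölder continuity exactly when $\kappa<2\nu/(1+\nu)$. For $0<\nu<1$ and $\kappa>\nu/(1+\nu)$, we also find the exact worst-case order of convergence of the objective values.

(3) The counterexamples do not depend on the parameters or on $A$. They also show that the Lipschitz hypothesis of [2] cannot be dropped, even for convex semialgebraic $C^1$ functions with KŁ exponent $1/2$.

Section 2 fixes notation. Section 3 proves the convergence results, Sect. 4 shows that they are sharp, and Sect. 5 concludes.

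## 2 Notation and preliminaries

For a sequence we write $\Delta x^k=x^k-x^{k-1}$. The letters $K$ and $c$ denote positive constants that are independent of $k$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Kb$.

The limiting subdifferential is denoted by $\partial$, and a point is critical if $0\in\partial\Phi$ there. Since $\Phi-G$ is $C^1$,

$$\partial\Phi(x,y)=\{A^T\nabla F(Ax)+\nabla_xH(x,y)\}\times\big(\partial G(y)+\nabla_yH(x,y)\big).$$

**Definition 2.1** (Modulus) A modulus is a concave increasing bijection $\mu$ of $[0,\infty)$. We put $\Gamma_\mu(a)=a\,\mu^{-1}(a)$.

By concavity, either $\mu(s)=O(s)$ or $\mu(s)/s\to\infty$ as $s\downarrow0$.

**Definition 2.2** (KŁ property [2]) The function $\Phi$ has the KŁ property at $\bar v$ if there are $\eta>0$ and a continuous concave function $\varphi$ on $[0,\eta)$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that

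$$\varphi'(\Phi(v)-\Phi(\bar v))\operatorname{dist}(0,\partial\Phi(v))\ge1$$

for all $v$ near $\bar v$ with $0<\Phi(v)-\Phi(\bar v)<\eta$. We call $\Phi$ a KŁ function if this holds at every critical point; at other points it is automatic. If one can always take $\varphi(f)=Kf^{1-\kappa}$, where $0<\kappa<1$, then $\Phi$ has KŁ exponent $\kappa$.

A function with KŁ exponent $\kappa$ also has every larger exponent below $1$.

**Lemma 2.1** (Descent lemma) *If $\nabla F$ is $l_F$-Lipschitz, then*
$$|F(z')-F(z)-\langle\nabla F(z),z'-z\rangle|\le\tfrac{l_F}2\|z'-z\|^2.$$

## 3 Algorithm and its convergence

**Algorithm 3.1** (DR-IADM [9]) Let $\alpha\ge0$, $\beta,\tau>0$ and $|\theta|<1$. Write $v^k=(x^k,y^k,z^k)$ and $\hat v^k=v^k+\theta\Delta v^k$. Choose $v^0=v^1$ and $u^1$. For $k\ge1$, compute

$$y^{k+1}\in\arg\min_y\{G(y)+H(x^k,y)+\tau\|y-\hat y^k\|^2\},\tag{3.1a}$$

$$z^{k+1}\in\arg\min_z\{F(z)+\langle u^k,Ax^k-z\rangle+\tfrac\beta2\|Ax^k-z\|^2+\tau\|z-\hat z^k\|^2\},\tag{3.1b}$$

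$$x^{k+1}\in\arg\min_x Q_k(x),\tag{3.1c}$$

$$u^{k+1}=u^k-\beta(z^{k+1}-Ax^{k+1})-2\tau(z^{k+1}-\hat z^k),\tag{3.1d}$$

where

$$Q_k(x)=H(x,y^{k+1})+\langle u^k,Ax-z^{k+1}\rangle+\tfrac\beta2\|Ax-z^{k+1}\|^2+\tfrac\alpha2\|x-x^k\|^2+\tau\|x-\hat x^k\|^2.$$

**Remark 3.1** The inertial points defined in [9] correspond to $\theta<0$. We allow both signs. For $A=0$ and $\alpha=\theta=0$, the pairs $(x^k,y^k)$ follow the proximal alternating minimization method of [2] with step size $1/(2\tau)$.

**Assumption A** (with modulus $\mu$)

(i) $\nabla F$ is $l_F$-Lipschitz, $G$ is proper and lower semicontinuous, and $H$ is $C^1$.

(ii) The level sets $\{\Phi\le a\}$ are bounded.

(iii) On each bounded set, $\|\nabla_yH(x,y)-\nabla_yH(x',y)\|\le K\mu(\|x-x'\|)$ for some $K$.

(iv) The parameters satisfy

$$|\theta|<\tfrac12,\qquad\beta>\frac{3(1+\tau)l_F^2+2\tau+2\tau\theta^2}{(1-2|\theta|)\tau},\qquad\alpha>12\beta(1+\tau)\|A\|^2-2(1-2|\theta|)\tau.$$

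**Remark 3.2** Item (iv) is the rule of [9]. Item (ii) replaces the hypotheses of [9] that $L_\beta$ is bounded below and has a bounded level set. Those hypotheses cannot hold, because $L_\beta$ is a nonconstant affine function of $u$ whenever $Ax\ne z$ and $G(y)<\infty$. We therefore prove the convergence results afresh.

By (iv), $\beta>3l_F^2+2>4l_F$. Since $\Phi$ is bounded below, Lemma 2.1 shows that the three subproblems are coercive, so they have solutions.

Put $r^k=Ax^k-z^k$ and $\mathrm{gap}_k=Q_k(x^k)-Q_k(x^{k+1})\ge0$, and define

$$\hat L_k=L_\beta(v^k,u^k)+\tau|\theta|\|\Delta v^k\|^2+3\beta(1+\tau)\|A\|^2\|\Delta x^k\|^2+\tfrac{2\tau\theta^2}\beta\|\Delta z^k\|^2.$$

The first inequality below is [9, Lemma 3.2], except that we retain the term $\mathrm{gap}_k$.

**Lemma 3.1** (Descent property) *Under Assumption A, for $k\ge2$,*

$$\hat L_{k+1}+\mathrm{gap}_k+c\|\Delta v^{k+1}\|^2\le\hat L_k\qquad\text{and}\qquad\hat L_k\ge\Phi(x^k,y^k).$$

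*Proof* The optimality condition of (3.1b) and the update (3.1d) give, for $k\ge1$,

$$u^{k+1}=\nabla F(z^{k+1})+\beta A\Delta x^{k+1},\qquad\beta r^{k+1}=\Delta u^{k+1}+2\tau(\Delta z^{k+1}-\theta\Delta z^k).\tag{3.2}$$

Hence, for $k\ge2$,

$$\|\Delta u^{k+1}\|^2\le3l_F^2\|\Delta z^{k+1}\|^2+3\beta^2\|A\|^2\big(\|\Delta x^{k+1}\|^2+\|\Delta x^k\|^2\big).\tag{3.3}$$

The multiplier step changes $L_\beta$ by

$$\langle\Delta u^{k+1},r^{k+1}\rangle\le\tfrac{1+\tau}\beta\|\Delta u^{k+1}\|^2+\tfrac{2\tau}\beta\big(\|\Delta z^{k+1}\|^2+\theta^2\|\Delta z^k\|^2\big).$$

The three primal steps lower $L_\beta$ by at least

$$\mathrm{gap}_k+\tfrac\alpha2\|\Delta x^{k+1}\|^2+\tau\big(\|v^{k+1}-\hat v^k\|^2-\|v^k-\hat v^k\|^2\big),$$

and the last bracket is at least $(1-|\theta|)\|\Delta v^{k+1}\|^2-|\theta|\|\Delta v^k\|^2$. Combining these estimates gives the first claim, with $c$ the smaller of

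$$\tfrac\alpha2+(1-2|\theta|)\tau-6\beta(1+\tau)\|A\|^2\quad\text{and}\quad(1-2|\theta|)\tau-\tfrac{3(1+\tau)l_F^2+2\tau+2\tau\theta^2}\beta.$$

Both numbers are positive by (iv).

For the second claim, Lemma 2.1, (3.2) and $\beta>4l_F$ give

$$L_\beta(v^k,u^k)-\Phi(x^k,y^k)\ge\beta\langle A\Delta x^k,r^k\rangle+\tfrac{\beta-l_F}2\|r^k\|^2\ge-\beta\|A\Delta x^k\|^2.\qquad\square$$

Thus $\hat L_k$ decreases to a finite limit $\Phi^*$. Put

$$E_k=\hat L_k-\Phi^*,\qquad D_k=E_{k-1}-E_{k+1}.$$

Then $D_k\to0$. By Lemma 3.1, (3.2) and (3.3), for $k\ge3$ we have $\mathrm{gap}_k\le D_k$ and

$$\|\Delta v^k\|+\|\Delta v^{k+1}\|+\|\Delta u^{k+1}\|+\|r^{k+1}\|+\|u^k-\nabla F(z^{k+1})\|\le K\sqrt{D_k}.\tag{3.4}$$

The pairs $(x^k,y^k)$ are bounded by (ii). By (3.4), so is the whole sequence $(v^k,u^k)$.

For $\mu(s)=s^\nu$, the usual subgradient estimate at the new iterate is $O(D_k^{\nu/2})$, which gives convergence only for $\kappa<\nu$. We obtain the better order $D_k^{\nu/(1+\nu)}$ at a nearby point, chosen as in Ekeland's variational principle [7].

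**Lemma 3.2** (Auxiliary point) *Suppose that Assumption A holds, and define $\rho_k\ge0$ by $\rho_k\mu(\rho_k)=D_k$. For large $k$ there is $\tilde x^k$ with $\|\tilde x^k-x^k\|\le\rho_k$ such that*

$$\operatorname{dist}(0,\partial\Phi(\tilde x^k,y^{k+1}))\le K\mu(\rho_k),\tag{3.5}$$

$$|\Phi(\tilde x^k,y^{k+1})-\hat L_{k+1}|+|\Phi(x^{k+1},y^{k+1})-\hat L_{k+1}|\le KD_k.\tag{3.6}$$

*Proof* By concavity, $\rho_k\le K\mu(\rho_k)$. Hence $\rho_k\le K\sqrt{D_k}$ and $\sqrt{D_k}\le K\mu(\rho_k)$.

If $D_k=0$, take $\tilde x^k=x^k=x^{k+1}$. Otherwise let $\tilde x^k$ minimize $Q_k+\mu(\rho_k)\|\cdot-x^k\|$. In both cases $\|\nabla Q_k(\tilde x^k)\|\le\mu(\rho_k)$ and

$$Q_k(\tilde x^k)+\mu(\rho_k)\|\tilde x^k-x^k\|\le Q_k(x^k)\le\min Q_k+D_k.$$

It follows that $\|\tilde x^k-x^k\|\le\rho_k$ and $0\le Q_k(\tilde x^k)-Q_k(x^{k+1})\le D_k$.

Let $\psi_k(x)=Q_k(x)+F(z^{k+1})+G(y^{k+1})-\Phi(x,y^{k+1})$, that is,

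$$\psi_k(x)=F(z^{k+1})-F(Ax)+\langle u^k,Ax-z^{k+1}\rangle+\tfrac\beta2\|Ax-z^{k+1}\|^2+\tfrac\alpha2\|x-x^k\|^2+\tau\|x-\hat x^k\|^2.$$

At $\tilde x^k$ and at $x^{k+1}$, Lemma 2.1 and (3.4) give $|\psi_k|\le KD_k$ and $\|\nabla\psi_k\|\le K\sqrt{D_k}$. By (3.4) again,
$$\hat L_{k+1}=Q_k(x^{k+1})+F(z^{k+1})+G(y^{k+1})+O(D_k).$$
This proves (3.6). It also shows that the $x$-component of $\partial\Phi(\tilde x^k,y^{k+1})$, which is $\nabla Q_k(\tilde x^k)-\nabla\psi_k(\tilde x^k)$, has norm at most $K\mu(\rho_k)$.

By the optimality condition of (3.1a), the $y$-component contains

$$\nabla_yH(\tilde x^k,y^{k+1})-\nabla_yH(x^k,y^{k+1})-2\tau(y^{k+1}-\hat y^k).$$

Its norm is at most $K\mu(\rho_k)$ by (iii) and (3.4). $\square$

**Theorem 3.1** (Subsequence convergence) *Under Assumption A, every cluster point of $(x^k,y^k)$ is a critical point of $\Phi$ with value $\Phi^*$.*

*Proof* Let $(x^{k+1},y^{k+1})\to(\bar x,\bar y)$ along a subsequence. Along it, $x^k\to\bar x$, $\tilde x^k\to\bar x$ and $\hat y^k\to\bar y$. Comparing $y^{k+1}$ with $\bar y$ in (3.1a) gives $\limsup G(y^{k+1})\le G(\bar y)$, so $G(y^{k+1})\to G(\bar y)$ by lower semicontinuity. Now (3.6) gives $\Phi(\bar x,\bar y)=\Phi^*$. Criticality follows from (3.5) and the closedness of $\partial\Phi$. $\square$

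**Theorem 3.2** (Strong convergence) *Suppose that Assumption A holds. Suppose also that at each critical point $\Phi$ has the KŁ property with a function $\varphi$ such that*

$$f\mapsto\Gamma_\mu\big(c/\varphi'(f)\big)^{-1/2}\ \text{ is integrable near }0\text{ for every }c>0.\tag{3.7}$$

*Then $(v^k,u^k)$ has finite length. Its limit satisfies $0\in\partial\Phi(x^*,y^*)$, $z^*=Ax^*$ and $u^*=\nabla F(z^*)$.*

*Proof* If some $E_k$ vanishes, the sequence is eventually constant by (3.4). Assume that all $E_k$ are positive. Cover the compact cluster set of $(x^k,y^k)$ by finitely many KŁ neighborhoods of its points, with functions $\varphi_i$. For large $k$, the point $(\tilde x^k,y^{k+1})$ lies in one of them.

By (3.6), $\Phi(\tilde x^k,y^{k+1})-\Phi^*$ tends to $0$ and is at least $E_{k-1}-KD_k$. So either $D_k\ge cE_{k-1}$, or this difference is at least $E_{k-1}/2$. In the second case, (3.5) and concavity give $\mu(\rho_k)\ge c/\varphi_i'(E_{k-1}/2)$ for some $i$. Since $D_k=\Gamma_\mu(\mu(\rho_k))$, in both cases

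$$D_k\ge\Theta(E_{k-1}),\qquad\Theta(f):=\min\Big\{cf,\ \min_i\Gamma_\mu\big(c/\varphi_i'(f/2)\big)\Big\}.\tag{3.8}$$

The function $\Theta$ is positive and nondecreasing. Therefore

$$\sqrt{D_k}\le\frac{D_k}{\sqrt{\Theta(E_{k-1})}}\le\int_{E_{k+1}}^{E_{k-1}}\Theta(f)^{-1/2}\,df.$$

By (3.7), $\sum\sqrt{D_k}<\infty$. The conclusions follow from (3.4) and Theorem 3.1. $\square$

**Corollary 3.1** *Suppose that Assumption A holds.*

*(i) If $\mu(s)=O(s)$ and $\Phi$ is a KŁ function, the iterates converge.*

*(ii) If $\mu(s)=s^\nu$ with $0<\nu\le1$, and $\Phi$ has KŁ exponent $\kappa<2\nu/(1+\nu)$, the iterates converge.*

*(iii) If $\mu(s)=s^\nu$ and $\Phi$ has KŁ exponent $\kappa>\nu/(1+\nu)$, then*
$$|\Phi(x^k,y^k)-\Phi^*|=O\big(k^{-\nu/(\kappa(1+\nu)-\nu)}\big).$$

*Proof* In (i), the function in (3.7) is $O(\varphi')$. In (ii), it is a multiple of $f^{-b/2}$, where $b=\kappa(1+\nu)/\nu<2$.

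In (iii) we have $b>1$. Inequality (3.8), whose proof does not use (3.7), gives $E_{k+1}\le E_{k-1}-cE_{k-1}^b$. So $E_{k+1}^{1-b}\ge E_{k-1}^{1-b}+c(b-1)$ as long as $E_{k+1}>0$. Hence $E_k=O(k^{-1/(b-1)})$, and (3.6) gives the claim. $\square$

## 4 Counterexamples

In this section $F=G=0$. We identify $\mathbb R^2$ with $\mathbb C$, and take $x\in\mathbb C$ and $y=(w,t)\in\mathbb C\times\mathbb R$.

The idea is to tie $x$ to $w$ by a penalty that is stiffer than any quadratic. Then $x^k$ approaches $0$ very slowly, and a twist in the penalty makes it spiral. The variable $t$ is pulled toward $\cos(\arg x)$. This pull vanishes in the limit, but each turn of the spiral lasts long enough for $t$ to move a fixed distance. The twist is confined to a thin neighborhood of $\{x=w\}$, which preserves joint convexity.

The construction uses two functions. The first, $g$, will be a modulus of continuity of $\nabla H$. The second, $\delta$, will be the length of an $x$-step.

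**Definition 4.1** A pair $(g,\delta)$ is admissible if the following hold for some $\nu\in(0,1]$ and $\gamma>1$.

(i) $g$ is positive and $C^1$ on $(0,\infty)$, and $\nu/2\le sg'(s)/g(s)\le1$. As $s\downarrow0$, $sg'(s)/g(s)\to\nu$ and $g(s)/s\to\infty$.

(ii) For small $s>0$, $\delta$ is $C^2$ and satisfies

$$0<\delta\le s^\gamma,\qquad s\delta'\ge\delta,\qquad s\delta'+s^2|\delta''|\le\ell\,\delta,\qquad\text{where }\ell(s):=|\log\delta(s)|^7.$$

Fix an admissible pair, set $g(0)=\delta(0)=0$, and define

$$P(s)=\int_0^sg,\qquad R(s)=\int_0^sg\circ\delta.$$

By (i), $g(s)/s$ is nonincreasing, $g(as)\le a^{\nu/2}g(s)$ for $a\le1$, and $sg(s)/2\le P(s)\le sg(s)$. Moreover $g(as)/g(s)\to a^\nu$ as $s\downarrow0$, so

$$\frac{P(as)}{sg(s)}\to\frac{a^{1+\nu}}{1+\nu}\quad\text{uniformly for bounded }a\ge0.\tag{4.1}$$

By (i) and (ii), $\frac\nu2R'(s)\le sR''(s)\le\ell(s)R'(s)$ for small $s$.

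**Lemma 4.1** *As $s\downarrow0$:*

*(i) $\ell(s)^2\delta(s)=o(s)$ and $\ell(s)g(\delta(s))=o(g(s))$.*

*(ii) For fixed $K$, the ratios $\delta(s')/\delta(s)$ and $R'(s')/R'(s)$ tend to $1$, uniformly for $|s'-s|\le K\big(\delta(s)+sg(\delta(s))\big)$.*

*Proof* We have $\delta/s\le\delta^{1-1/\gamma}$ and $g(\delta)\le(\delta/s)^{\nu/2}g(s)$. Since $\ell$ is a power of $|\log\delta|$, (i) follows.

In (ii), $|\log(s'/s)|\le K\delta(s)^c$. Put $\xi=|\log\delta|$. By Definition 4.1(ii), $\xi^{-6}$ is a Lipschitz function of $\log s$. Thus $|\xi(s')^{-6}-\xi(s)^{-6}|\le Ke^{-c\xi(s)}$, which forces $\xi(s')-\xi(s)\to0$. This proves the claim for $\delta$, and hence for $R'=g\circ\delta$. $\square$

The next function is the rescaled limit of the $x$-subproblem:

$$J(\zeta)=\frac{|\zeta|^{1+\nu}}{1+\nu}\big(1+\lambda\sin(2\arg\zeta)\big)+\operatorname{Re}\zeta.$$

**Lemma 4.2** *For every sufficiently small $\lambda>0$ there is $c_0\in(0,\frac12)$ such that the rectangle*
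$$Z=\{-\tfrac32\le\operatorname{Re}\zeta\le-\tfrac12,\ c_0\le\operatorname{Im}\zeta\le\tfrac12\}$$
*satisfies $j_0:=\min_{\partial Z}J-\min_ZJ>0$.*

*Proof* Minimize $J$ over the square $[-\frac32,-\frac12]\times[-\frac12,\frac12]$. For $\lambda=0$ the only minimizer is $-1$, so for small $\lambda>0$ all minimizers are interior. If $\operatorname{Im}\zeta<0$, then $J(\bar\zeta)<J(\zeta)$. If $\operatorname{Im}\zeta=0$, the derivative of $J$ in the direction $i$ is negative. Hence the compact set of minimizers lies in $\{\operatorname{Im}\zeta>c_0\}$ for some $c_0>0$. $\square$

We now define $H$. Put $d=x-w$ and write $x=|x|e^{i\phi}$. Fix a semialgebraic $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. On the convex set $U=\{|x|<s_0,\ |t|<3\}$, let

$$N=|x|\big(1+\varepsilon(t-\cos\phi)^2\big),\qquad S=\sin2(\arg d-\phi)=\frac{\operatorname{Im}(d^2\bar x^2)}{|d|^2|x|^2},$$

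$$C=P(|d|)\,\chi\!\left(\frac{|d|}{\delta(N)}\right)S,\qquad H_0=P(|d|)+\lambda C+R(N).$$

Here $N=0$ if $x=0$, and $C=0$ if $x=0$ or $d=0$. We extend this function to $\mathbb R^5$ by

$$H=\chi(W)H_0+M\,P(\max\{W,0\}),\qquad W=\frac{9(|x|^2+|d|^2)}{s_0^2}+t^2-4.\tag{4.2}$$

This is well defined because $\{W\le3\}$ is a compact subset of $U$.

The constants are chosen in the following order: $\lambda$ small, then $\varepsilon<\min\{1/16,j_0/150\}$ small, then $s_0$ small, then $M$ large. They depend only on $(g,\delta)$ and $\chi$. Note that $|x|\le N\le2|x|$ on $U$, and that

$$H=P(|d|)(1+\lambda S)+R(N)\quad\text{on the open set }\{W<0,\ x\ne0,\ |d|<2\delta(N)\}.\tag{4.3}$$

**Lemma 4.3** (Properties of $H$) *The constants can be chosen so that:*

*(i) $H$ is convex, coercive and $C^1$. Its minimum is $0$, attained exactly on $\{x=w=0,\ |t|\le2\}$.*

*(ii) On each bounded set, $\|\nabla H(v)-\nabla H(v')\|\le Kg(\|v-v'\|)$.*

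*(iii) $H$ is a KŁ function, with $\varphi(f)=K\big(P^{-1}(cf)+R^{-1}(cf)\big)$.*

*Proof* We use the linear coordinates $(d,x,t)$. Dots denote derivatives along a line with direction $(\dot d,\dot x,\dot t)$, at a point of $U$ with $d\ne0$ and $x\ne0$. Put

$$a=\frac{|\dot d|}{|d|},\qquad b=\frac{|\dot x|}{|x|}+|\dot t|,\qquad\Pi=|d|\,g(|d|),\qquad\ell=\ell(N).$$

*Step 1: the terms $P(|d|)$ and $R(N)$.* The Hessian of $P(|d|)$ has eigenvalues $g'(|d|)$ and $g(|d|)/|d|$. So its second derivative lies between $\frac\nu2\Pi a^2$ and $\Pi a^2$.

Write $\dot x=x(b_1+ib_2)$. By homogeneity in $x$,

$$\dot N=|x|\big(b_1+O(\varepsilon b)\big),\qquad\ddot N=|x|\big(b_2^2+2\varepsilon\dot t^2+O(\varepsilon b(|b_1|+|b_2|))\big),$$

with absolute implied constants. For small $\varepsilon$, Young's inequality gives

$$\frac{\nu\dot N^2}{2N}+\ddot N\ge|x|\Big(\frac\nu{16}(b_1^2+b_2^2)+\varepsilon\dot t^2\Big).$$

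Since $NR''\ge\frac\nu2R'$, the second derivative of $R(N)$ satisfies

$$R''\dot N^2+R'\ddot N\ge c_\varepsilon NR'(N)\,b^2\tag{4.4}$$

for some $c_\varepsilon>0$.

*Step 2: the term $C$.* For $j=1,2$, the $j$th derivatives of the three factors of $C$ are bounded by $\Pi a^j$, $K(a+\ell b)^j$ and $K(a+b)^j$, respectively. Hence

$$|\dot C|\le K_0\Pi(a+\ell b),\qquad|\ddot C|\le K_0\Pi(a^2+\ell^2b^2),\tag{4.5}$$

where $K_0$ depends only on $\chi$. We require $\lambda\le\frac12$ and $\lambda K_0\le\nu/4$. On the support of $C$ we have $|d|\le3\delta(N)$. There, Lemma 4.1(i) gives, as $x\to0$,

$$\Pi\ell^2=o(NR'(N)),\qquad\ell|d|=o(|x|),\qquad\ell g(|d|)=o(g(|x|)).\tag{4.6}$$

In particular, $\|\nabla C\|\le Kg(|d|)$. Also $|C|\le\Pi$, and $C$ vanishes near points with $x=0\ne d$. Thus $C$ is $C^1$ on $U$. So are $P(|d|)$ and $R(N)$, since $P'(0)=R'(0)=0$ and $\nabla N$ is bounded.

*Step 3: convexity.* By Step 1, (4.5) and (4.6), we have $\ddot H_0\ge0$ if $s_0$ is small. The excluded sets $\{d=0\}$ and $\{x=0\}$ have codimension two, so every segment in $U$ is a limit of segments that avoid them. Hence $H_0$ is convex on $U$.

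It follows that $H$ is locally convex where $W<2$ or $W>3$. Near the compact shell $\{2\le W\le3\}$, the Hessian of $\chi(W)H_0$ equals $\chi(W)\nabla^2H_0$ plus bounded terms. There, the Hessian of $P(W)$ is at least $g(1)\nabla^2W$, a fixed positive definite matrix. So $H$ is convex for large $M$. The rest of (i) follows from (4.2) and $H_0\ge\frac12P(|d|)+R(N)$.

*Step 4: modulus of the gradient.* Polarizing (4.5) and using (4.6), the derivative of $\nabla C$ has norm at most
$$Kg(|d|)(a+\ell b)\le K\big(g(|d|)a+g(|x|)b\big).$$
The derivative of $\nabla[R(N)]$ has norm at most $K\ell R'(N)b\le Kg(|x|)b$, by Lemma 4.1(i). So the derivative of $\nabla H_0$ has norm at most

$$K\Big(\frac{g(|d|)}{|d|}|\dot d|+\frac{g(|x|)}{|x|}|\dot x|+|\dot t|\Big).$$

Since $g(s)/s$ is nonincreasing, the integral of $g(|d|)/|d|$ over any planar segment of length $L$ is at most $2\int_0^Lg(s)s^{-1}ds\le\frac4\nu g(L)$. The same holds for $x$. This proves (ii) for $H_0$. It carries over to (4.2) because $g$ is increasing and subadditive.

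*Step 5: the KŁ inequality.* The critical points are the minimizers, so we work near them. By (4.5) and (4.6), the derivative of $H$ in the direction $d/|d|$ is at least $g(|d|)/2$, and its derivative in the direction $x/|x|$ is at least $R'(N)/2$. If $W>0$, then $|t|\ge1$ and $|\partial_tH|\ge2Mg(W)-KR'(N)$. With $W_+=\max\{W,0\}$, we obtain

$$\|\nabla H\|\ge c\max\{P'(|d|),R'(N),P'(W_+)\},\qquad H\le K\max\{P(|d|),R(N),P(W_+)\}.$$

Hence $\|\nabla H\|\ge cY'(Y^{-1}(H/K))$ for $Y=P$ or $Y=R$. Both inverse functions are concave, which gives (iii). $\square$

We now run Algorithm 3.1 with this $H$. Its subproblems are strongly convex, so the iterates are unique. Write $y^k=(w^k,t_k)$, $x^k=|x^k|e^{i\phi_k}$, and

$$N_k=N(x^k,t_k),\qquad\delta_k=\delta(N_k),\qquad\sigma_k=\frac{t_k-\theta t_{k-1}}{1-\theta}.$$

**Lemma 4.4** (Spiralling) *Let $A\in\mathbb R^{p\times2}$, $\alpha\ge0$, $\beta,\tau>0$ and $|\theta|<1$ be arbitrary. There is $s_1>0$ with the following property. If*

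$$0<|x^1|<s_1,\qquad|t_1|<1,\qquad\max\{|x^1-w^1|,\ \|z^1-Ax^1\|,\ \|u^1\|\}<\delta_1,\tag{4.7}$$

*then for every $k\ge1$:*

*(a) $|\Delta t_{k+1}|\le g(\delta_k)$, $|\sigma_{k+1}|\le\frac54$ and $|t_{k+1}|\le\frac32$;*

*(b) $|x^k-w^{k+1}|\le\delta_k$;*

*(c) $x^{k+1}=x^k+\delta_ke^{i\phi_k}\zeta_k$ for some $\zeta_k\in Z$.*

*Moreover,*

$$\sigma_{k+1}-\sigma_k=-n_k(t_{k+1}-\cos\phi_k)\quad\text{with}\quad n_k\asymp|x^k|\,g(\delta_k).\tag{4.8}$$

*Proof* Below, $o(1)$ refers to $s_1\to0$ and is uniform in $k$. Put $x^{-1}=x^0$, and suppose that (a)–(c) hold at all steps $j<k$.

By (c) and $\delta_j=o(|x^j|)$, the numbers $|x^1|,\dots,|x^k|$ are positive and decreasing. By (a), (c) and Lemma 4.1(ii),

$$\delta_{j+1}/\delta_j=1+o(1)\qquad(j<k).\tag{4.9}$$

In particular, $|\Delta x^k|+|x^k-\hat w^k|\le K\delta_k$.

*The $y$-step.* Let $t'$ minimize $R(N(x^k,t))+\tau(t-\hat t_k)^2$ over $|t|\le2$. This function is $2\tau$-strongly convex. Evaluating its derivative at $t_k$ gives

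$$|t'-t_k|\le|\theta||\Delta t_k|+K|x^k|g(\delta_k)\le(|\theta|+o(1))g(\delta_k)\le g(\delta_k).$$

So $t'$ is an interior minimizer. With $\sigma'=(t'-\theta t_k)/(1-\theta)$, its optimality condition reads

$$\sigma'-\sigma_k=-\frac{\varepsilon|x^k|R'(N(x^k,t'))}{\tau(1-\theta)}\,(t'-\cos\phi_k).$$

Here $R'(N(x^k,t'))=(1+o(1))g(\delta_k)$ by Lemma 4.1(ii), and $\sigma'-t'=o(1)$. If $\sigma'>\frac54$, then $t'>1$, so $\sigma'<\sigma_k\le\frac54$, a contradiction. The case $\sigma'<-\frac54$ is excluded in the same way. Hence $|\sigma'|\le\frac54$ and $|t'|\le\frac32$.

Next let $d'$ minimize $P(|d|)(1+\lambda S)+\tau|x^k-d-\hat w^k|^2$ over $|d|\le\delta_k$, with $x=x^k$ fixed. Comparison with $d=0$ gives

$$\tfrac14|d'|g(|d'|)\le2\tau|x^k-\hat w^k||d'|,$$

so $g(|d'|)\le K\delta_k$. Since $g(s)/s\to\infty$, it follows that $|d'|=o(\delta_k)$.

By (4.3), the point $(x^k-d',t')$ is a local minimizer of the convex subproblem (3.1a). It therefore equals $y^{k+1}$. This proves (a), (b) and (4.8), together with the stronger estimate $|x^k-w^{k+1}|=o(\delta_k)$.

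*The variables $z$ and $u$.* The identities (3.2) hold for all parameters. As $F=0$, they give $u^j=\beta A\Delta x^j$ for $j\ge2$. So $\|u^j\|\le K\delta_j$ for $1\le j\le k$. Put $b^j=z^j-Ax^{j-1}$. The optimality condition of (3.1b) becomes

$$(\beta+2\tau)b^{j+1}-2\tau(1+\theta)b^j+2\tau\theta b^{j-1}=u^j-2\tau A(\Delta x^j-\theta\Delta x^{j-1}).$$

The characteristic polynomial of the left side takes the positive values $\beta$ at $1$ and $\beta+4\tau(1+\theta)$ at $-1$. Also $|2\tau\theta|<\beta+2\tau$. Hence both roots have modulus less than some $\varrho<1$. By (4.7) and (4.9),

$$\|b^{k+1}\|\le K\sum_{j=1}^k\varrho^{k-j}\delta_j\le K\delta_k.$$

*The $x$-step.* Let $x=x^k+\delta_ke^{i\phi_k}\zeta$ with $\zeta\in Z$. Then $x-w^{k+1}=\delta_ke^{i\phi_k}(\zeta+o(1))$ and $\arg x=\phi_k+o(1)$. Since $|\zeta|<1.6$, Lemma 4.1(ii) shows that (4.3) applies. We estimate the three parts of $Q_k$, each divided by $\delta_kg(\delta_k)$.

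- By (4.1), the term $P(|d|)(1+\lambda S)$ contributes $J(\zeta)-\operatorname{Re}\zeta+o(1)$.
- The map $x\mapsto|x|(t_{k+1}-\cos\phi)^2$ is $24$-Lipschitz. By the mean value theorem and Lemma 4.1(ii), $R(N)$ contributes a constant plus $\operatorname{Re}\zeta$, with error at most $48\varepsilon+o(1)$.
- The quadratic part of $Q_k$ has gradient $A^T(u^k-\beta b^{k+1})-2\tau\theta\Delta x^k=O(\delta_k)$ at $x^k$. It contributes a constant plus $O(\delta_k/g(\delta_k))=o(1)$.

Up to an additive constant, the rescaled $Q_k$ thus differs from $J$ by less than $j_0/2$ on $Z$. By Lemma 4.2, its minimum over $Z$ is attained in the interior. By convexity this is the global minimum, which proves (c). $\square$

**Theorem 4.1** (Nonconvergence) *Let $(g,\delta)$ be admissible, and suppose that*

$$\delta(s)\le s^2g(\delta(s))\quad\text{for small }s.\tag{4.10}$$

*For every $A$ and all parameters as in Lemma 4.4, and every starting point in the open set (4.7), the cluster set of $(x^k,y^k)$ is a segment of positive length.*

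*Proof* By (c), $|x^k|-|x^{k+1}|\asymp\delta_k\ge\delta(|x^k|)$. Hence $x^k\to0$. By (a) and (b), also $w^k\to0$ and $\Delta t_k\to0$.

Put $h_k=\delta_k/|x^k|$, which tends to $0$. Since $x^{k+1}=x^k(1+h_k\zeta_k)$ with $\zeta_k\in Z$, the arguments can be chosen so that

$$\phi_{k+1}-\phi_k\asymp h_k\asymp\log\frac{|x^k|}{|x^{k+1}|}.$$

Thus $\phi_k$ increases to infinity, with increments tending to $0$. By (4.8), (4.10) and $N_k\le2|x^k|$,

$$n_k\ge ch_k\ge c(\phi_{k+1}-\phi_k).$$

Suppose that $t_k\to t^*$. Then $\sigma_k\to t^*$ as well. If $t^*\ge0$, consider the indices $k$ with $\phi_k\in[2\pi j+\frac{2\pi}3,\,2\pi j+\frac{4\pi}3]$. For large $j$ they satisfy $t_{k+1}-\cos\phi_k\ge\frac14$. Summing (4.8) over these indices shows that $\sigma_k$ drops by at least a positive amount independent of $j$. This contradicts convergence. If $t^*<0$, we use instead the arcs on which $\cos\phi\ge\frac12$.

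So the bounded sequence $t_k$ does not converge. Since $\Delta t_k\to0$, its cluster set is an interval of positive length. $\square$

**Example 4.1** (Hölder gradient) Let $0<\nu<1$ and $\gamma>1$. The pair $g(s)=s^\nu$, $\delta(s)=s^\gamma$ is admissible, and $R(s)=s^{1+\gamma\nu}/(1+\gamma\nu)$. By Lemma 4.3, $\nabla H$ is $\nu$-Hölder on bounded sets, and $H$ has KŁ exponent

$$\kappa=\frac{\gamma\nu}{1+\gamma\nu}.$$

As $\gamma$ varies, $\kappa$ takes every value in $(\frac\nu{1+\nu},1)$. Condition (4.10) holds exactly when $\gamma\ge2/(1-\nu)$, that is, when $\kappa\ge2\nu/(1+\nu)$.

For every $\gamma>1$, Lemma 4.4(c) gives $|x^k|-|x^{k+1}|\asymp|x^k|^\gamma$. So the increments of $|x^k|^{1-\gamma}$ lie between two positive constants, and

$$H(x^k,y^k)\ge R(|x^k|)\ge ck^{-(1+\gamma\nu)/(\gamma-1)}=ck^{-\nu/(\kappa(1+\nu)-\nu)}.\tag{4.11}$$

If $\nu$ and $\gamma$ are rational, $H$ is semialgebraic. In particular, $\nu=\frac13$ and $\gamma=3$ give nonconvergence on a convex semialgebraic function with KŁ exponent $\frac12$.

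**Example 4.2** (Any non-Lipschitz modulus) Let $\mu$ be a modulus with $\mu(s)/s\to\infty$. For $j\ge1$, choose $c_j\ge2^{j+2}$ so large that $\mu(s)/s\ge e^{2j}$ whenever $\log(1/s)\ge2^{-j}c_j$. Define

$$T(\xi)=\sum_{j\ge1}\frac\xi{\xi+c_j}\qquad(\xi\ge0).$$

Then $T$ increases from $0$ to $\infty$, $T'(\xi)\to0$ as $\xi\to\infty$, and

$$\frac{c_1}{(\xi+c_1)^2}\le T'(\xi)\le\frac14,\qquad|T''(\xi)|\le1.$$

For $0<s\le1$, put

$$g(s)=s\,e^{2T(\log(1/s))},\qquad\delta(s)=e^{-T^{-1}(\log(1/s))},$$

and let $g(s)=s^{1-2T'(0)}$ for $s\ge1$. Since $sg'/g=1-2T'$, Definition 4.1(i) holds with $\nu=1$. We have $\delta(s)\le s^4$. With $T'$ and $T''$ evaluated at $\xi=|\log\delta(s)|$,

$$\frac{s\delta'}\delta=\frac1{T'}\ge4,\qquad\frac{s^2\delta''}\delta=\frac1{T'^2}-\frac1{T'}+\frac{T''}{T'^3}.$$

Both quantities are $O(\xi^6)$, so the pair is admissible. Condition (4.10) holds with equality.

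It remains to compare $g$ with $\mu$. For small $s$, let $n$ be the largest index with $\log(1/s)\ge2^{-n}c_n$. It exists because $\mu(s)/s$ is finite. Each term of $T(\log(1/s))$ with $j>n$ is at most $2^{-j}$, so $T(\log(1/s))\le n+1$. Hence $g(s)\le e^2\mu(s)$. By Lemma 4.3(ii), $\nabla H$ has modulus $\mu$ on bounded sets.

**Theorem 4.2** (Sharpness) *Consider Algorithm 3.1 on the problems that satisfy Assumption A with a given modulus $\mu$.*

*(i) The iterates converge for every KŁ objective and every starting point if and only if $\mu(s)=O(s)$.*

*(ii) Let $\mu(s)=s^\nu$ with $0<\nu<1$, and let $0<\kappa<1$. The iterates converge for every objective with KŁ exponent $\kappa$ and every starting point if and only if*
$$\kappa<\frac{2\nu}{1+\nu}.$$

*(iii) For $0<\nu<1$ and $\frac\nu{1+\nu}<\kappa<1$, the order of convergence in Corollary 3.1(iii) is attained.*

*Each negative statement is witnessed by $F=G=0$ and a single convex coercive $C^1$ function $H$ on $\mathbb R^2\times\mathbb R^3$, whose full gradient has modulus $\mu$ on bounded sets. The same $H$ works for every $A\in\mathbb R^{p\times2}$ and all $\alpha\ge0$, $\beta,\tau>0$, $|\theta|<1$, in each case for a nonempty open set of starting points. In (ii), $H$ can be taken semialgebraic if $\nu$ is rational.*

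*Proof* Sufficiency in (i) and (ii) is Corollary 3.1. By Lemma 4.3, the functions of Examples 4.1 and 4.2 are KŁ functions and satisfy Assumption A(i)–(iii). Necessity in (i) follows from Theorem 4.1 and Example 4.2. Necessity in (ii) follows from Theorem 4.1 and Example 4.1 with $\gamma=2/(1-\nu)$. Statement (iii) is (4.11), since $\Phi^*=0$. $\square$

By Remark 3.1, the same functions make proximal alternating minimization fail to converge for every constant step size. They satisfy all hypotheses of [2, Theorem 9] except the Lipschitz continuity of the coupling gradient on bounded sets.

## 5 Conclusion

Under Assumption A, the Lipschitz condition on $\nabla_yH$ is the weakest concave modulus condition that makes DR-IADM converge on all KŁ objectives. For a prescribed KŁ exponent $\kappa$, Hölder continuity of order $\nu$ suffices exactly when $\kappa<2\nu/(1+\nu)$. Neither convexity nor a different choice of constant parameters removes these obstructions. We have not shown that the integral condition (3.7) is necessary for every individual pair $(\mu,\varphi)$, and we do not know whether five variables is the minimum.
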